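\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[margin=3.0cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\nnz}{nnz}
\DeclareMathOperator{\dom}{dom}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Gap}{\mathcal{G}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Multirate Parallel Block Coordinate Descent for Saddle Point Problems: Optimal Work and Depth for Every Coupling Pattern}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study bilinearly coupled saddle point problems with a \emph{separable} primal function and \emph{no strong convexity}. The coupling matrix $A$ is divided into blocks with arbitrary norm bounds and multiplication costs. We propose a stochastic parallel method that uses each block at its own rate. With at most $K$ primal blocks per iteration on average, its expected duality gap after $T$ iterations is $O((\|A\|+S/K)R^2/T)$, where $S$ is the sum of the column norm bounds and $R$ bounds the distance to a solution. For every $K$, accuracy $\varepsilon$ costs $O(\Lambda R^2/\varepsilon)$ plus logarithmically many passes over $A$, where $\Lambda$ is an explicit function of the bounds and costs. For \emph{every} table of bounds and costs, we prove that this leading term and the least attained number of parallel rounds are optimal, up to absolute constants, among randomized zero-respecting methods. On fully separable problems the running time improves on earlier coordinate and variance-reduced methods by factors that can be polynomial in the dimension.
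\end{abstract}

\section{Introduction}
Constrained estimation and regularized linear prediction both lead to convex-concave saddle point (CCSP) problems, and in large instances the primal function is often a sum over blocks of variables. We study the resulting \textbf{separable problem (Sep-CCSP)}
\begin{equation}
\min_{x\in\R^n}\max_{y\in\R^m}\Big\{L(x,y)=\sum_{j=1}^J f_j(x_j)+\sum_{j=1}^J\ip{y}{A_jx_j}-g^*(y)\Big\}. \label{eq:problem}
\end{equation}
We write $f=\sum_jf_j$ and $A=[A_1,\dots,A_J]$. The functions $f_j$ and $g^*$ are proper, closed and convex, and are accessed through their proximal maps. We assume that a saddle point exists. The function $g^*$ need not be separable.

\paragraph{Example 1} The choice $g^*(y)=\ip{b}{y}$ gives the minimization of $\sum_jf_j(x_j)$ subject to $Ax=b$. Linear programming and robust principal component analysis have this form.

\paragraph{Example 2} If $g$ is a loss and $f$ a regularizer, (\ref{eq:problem}) is the saddle form of $\min_x f(x)+g(Ax)$. This covers the Lasso, the group Lasso and support vector machines.

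\medskip
Zhu and Storkey \cite{zhu} introduced the method SP-BCD for (\ref{eq:problem}). It updates $K$ random primal blocks in parallel, and their main theorem asserts an $O(1/T)$ rate. The exponent of $T$ cannot be improved \cite{ouyang}. What remains is to find how the rate depends on $K$, and how much of $A$ an iteration has to use.

We address both questions. Split $y$ into blocks as well, so that $A$ has blocks $A_{ij}$, and fix any bounds $a_{ij}\ge\|A_{ij}\|$ and any costs for multiplying by these blocks. Our Multirate Block Coordinate Descent method (MR-BCD) has three properties.
(i) Its speedup is linear in $K$ until it reaches the rate of a full batch method. The guarantee holds for the expected duality gap and for a computable optimality residual.
(ii) Its work bound does not depend on $K$. The bound is governed by one explicit number $\Lambda$, a sum of capped $\ell_{2/3}$ quasi-norms of the rows and columns of the table $a$.
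(iii) For every table, matching lower bounds hold for the work and for the number of parallel rounds.

The closest upper bounds are those for stochastic primal-dual coordinate methods \cite{spdhg,afc,vrpda,clvr,acw,xiao}, for variance reduction \cite{bb,cjst19,am}, and for the entrywise sampling of Carmon, Jin, Sidford and Tian \cite{cjst20}. We compare with them in Section~\ref{sec:app}. Recently, Nguyen et al.\ \cite{nguyen} gave separate complexity bounds for each partial gradient of a smooth multiblock problem. Their lower bounds match when the coupled pairs of blocks are disjoint, and they leave general overlaps open. We treat all overlaps, in the different model of bilinear block products and proximal maps.

\section{Primal-dual Coordinate Methods for Sep-CCSP}
\label{sec:pd}
The method of Chambolle and Pock \cite{cp} multiplies by $A$ and $A^T$ in every iteration and has gap $O(\|A\|R^2/T)$. SP-BCD uses only a random set $S_t$ of column blocks. Its proximal penalties are $h_d=\sum_k|A_{kd}|$ for the primal coordinates and $\sigma^t_k=\frac JK\sum_{j\in S_t}|A_{kj}|$ for the dual ones. Theorem~1 of \cite{zhu} states that the averaged iterates satisfy
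\begin{equation}
\E\,[L(\bar x,y^*)-L(x^*,\bar y)]\le M(0)/T \label{eq:old}
\end{equation}
at a fixed saddle point $(x^*,y^*)$. The constant $M(0)$ consists of initial distances weighted by $\frac JKh$ and $\sigma^0$, a bilinear term, and an initial gap weighted by $\frac{J-K}{K}$.

This statement has two weaknesses. First, the left side of (\ref{eq:old}) can vanish far from a solution; it is identically zero for $L(x,y)=xy$. Second, the proof telescopes norms whose weights $\sigma^t$ change with $t$, and (\ref{eq:old}) can fail. Take $A=(1,\eta)$ with small $\eta>0$, $f_j(x_j)=x_j^2/2$, $g^*(y)=y$ and $K=1$, and start at zero. With probability $1/4$ the first two blocks drawn are $2$ and $1$, which gives $y^1=-1/(2\eta)$ and then the value $1/(4\eta)$ for the first primal block. At $T=2$ the left side of (\ref{eq:old}) equals $\frac12\E\|\bar x-x^*\|^2$ and is at least of order $\eta^{-2}$, while $M(0)$ stays bounded as $\eta\to0$.

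We therefore take later methods as the benchmark. SPDHG \cite{spdhg} has an $O(1/T)$ rate, also with the supremum over comparison points inside the expectation \cite{afc}. The constant was improved in \cite{vrpda,clvr,acw}. These methods use all of a selected column, however unequal its entries are. Moreover, the step size condition of SPDHG limits the gain from selecting many correlated columns together. Our method removes both restrictions.

\section{Our Method: MR-BCD for Sep-CCSP}
\label{sec:method}
Write $y=(y_1,\dots,y_I)$, where $I=1$ is allowed, and let $\|A_{ij}\|\le a_{ij}$. Matrix norms without a subscript are spectral. An \emph{entry} is a pair $e=(i,j)$ with $a_e>0$. A product with $A_e$ or $A_e^T$ costs $c_e\ge1$, and the \emph{work} of a method is the total cost of its products. One pass over $A$ costs $N=\sum_ec_e$.

A \emph{line} $u$ is a block row or a block column. We denote its set of entries by $E_u$ and assume that this set is nonempty. Put
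\[
s_u=\Big(\sum_{e\in E_u}a_e^2\Big)^{1/2},\qquad S=\sum_{\text{columns }j}s_j .
\]
The \emph{cap} of $e=(i,j)$ is the norm $\bar s_e=s_j$ of its column. For each line $u$, let $\kappa_u$ be the positive solution of
\begin{equation}
\kappa_u=\sum_{e\in E_u}c_e\rho^u_e,\qquad
\rho^u_e=\min\Big\{\bar s_e,\ \big(\kappa_ua_e^2/c_e\big)^{1/3}\Big\}, \label{eq:kappa}
\end{equation}
and define
\begin{equation}
\Lambda=\sum_{\text{lines }u}\kappa_u . \label{eq:Lambda}
\end{equation}
Lemma~\ref{lem:rates} shows that $\kappa_u$ is well defined and that $\sum_ea_e\le\Lambda$. Hence $\|A\|\le\|a\|\le S\le\Lambda$. Keeping either term of the minimum in (\ref{eq:kappa}) gives
\begin{equation}
\kappa_u\le\min\Big\{\sum_{e\in E_u}c_e\bar s_e,\ \Big(\sum_{e\in E_u}(c_ea_e)^{2/3}\Big)^{3/2}\Big\}. \label{eq:simple}
\end{equation}

\paragraph{Rates} Let $z=(x,y)$, $\phi(z)=f(x)+g^*(y)$ and $Mz=(A^Ty,-Ax)$. The saddle points are the zeros of $\F=\partial\phi+M$. Each line $u$ carries a block $z_u$. An entry $e$ on the lines $u$ and $v$ gives two \emph{arcs}, $uv$ and $vu$. Along the arc $uv$, the block $z_u$ contributes $M_{vu}z_u$ to $(Mz)_v$.

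Let $\rho_e=\max\{\rho_e^u,\rho_e^v\}$, and call $e$ \emph{capped} if $\rho_e=\bar s_e$. Given a parameter $\Gamma\ge\|A\|$, set
\begin{equation}
r_{uv}=\begin{cases}s_u&\text{if $e$ is capped},\\ \rho_e&\text{otherwise},\end{cases}
\quad p_{uv}=\min\Big\{1,\frac{r_{uv}}\Gamma\Big\},\quad
\beta_{uv}=\frac{a_e^2}{32\,r_{uv}^2},\quad \delta=\frac1{32\,\Gamma}. \label{eq:param}
\end{equation}
The reason for (\ref{eq:kappa}) is that sampling an arc at rate $r$ uses a share $a_e^2/r^2$ of the noise that its source line can absorb. The cheapest rates within this budget are proportional to $(a_e^2/c_e)^{1/3}$. The cap appears because a product can be postponed until its result is needed.

\paragraph{One stage} A stage receives a point $z^0$, a center $o$ and a number $\mu>0$, and works with $\phi_\mu=\phi+\frac\mu2\|\cdot-o\|^2$. Each arc $uv$ keeps an old copy $\zeta_{uv}$ of $z_u$. Initially $\zeta^0_{uv}=\tilde z^0_{uv}=z^0_u$, $d^0_{uv}=0$, $G^0=Mz^0$ and $\psi_0=\frac12\|\cdot-z^0\|^2$. Iteration $t\ge1$ defines
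\begin{equation}
z^t=\argmin_z\big\{\psi_{t-1}(z)+\delta\phi_\mu(z)+\delta\ip{G^{t-1}}{z}\big\}. \label{eq:z}
\end{equation}
Each line $u$ then draws an independent uniform number $U^t_u\in[0,1]$. The arc $uv$ is \emph{refreshed} if $U_u^t\le p_{uv}$, and $u$ is \emph{selected} if some arc leaving it is refreshed. We set
\begin{gather}
d^t_{uv}=\mathbf 1\{U^t_u\le p_{uv}\}(z^t_u-\zeta^{t-1}_{uv}),\qquad
\zeta^t_{uv}=\zeta^{t-1}_{uv}+d^t_{uv},\qquad
\tilde z^t_{uv}=\zeta^{t-1}_{uv}+\frac{d^t_{uv}}{p_{uv}}, \label{eq:copy}\\
G^t_v=\sum_uM_{vu}\tilde z^t_{uv},\qquad B^t_u=\sum_v\beta_{uv}d^t_{uv},\qquad
\psi_t=\psi_{t-1}+\delta\phi_\mu+\ip{\delta G^t+B^t}{\cdot}. \label{eq:psi}
\end{gather}
After $T'=512\,\Gamma/\mu$ iterations the stage returns $\argmin\psi_{T'}$.

\paragraph{Lazy evaluation} The block $z_u^t$ is needed only when $u$ is selected. Since $f$ is separable, we compute only $y^t$ and the selected primal blocks. The point $z^{t+1}$ is the value of a proximal map of $\phi$. Block $v$ of its argument is a known linear combination of $z_v^0$, $o_v$, $\sum_{\tau\le t}B_v^\tau$ and $\sum_uM_{vu}h^t_{uv}$, where
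\begin{equation}
h^t_{uv}=\tilde z^t_{uv}+\sum_{\tau=1}^t\tilde z^\tau_{uv}
=(t+1)\zeta^t_{uv}+\sum_{\tau=1}^t\Big(\frac1{p_{uv}}-\tau\Big)d^\tau_{uv}+\Big(\frac1{p_{uv}}-1\Big)d^t_{uv}. \label{eq:lazy}
\end{equation}
The arc from a row $i$ to a column $j$ over a capped entry is \emph{deferred}: we multiply $h_{ij}$ by $A_{ij}^T$ only when $j$ is selected. All other arcs are \emph{eager}. When an eager arc is refreshed, we compute the single product $M_{vu}d^t_{uv}$ and use it to maintain the images under $M_{vu}$ of the three terms in (\ref{eq:lazy}). This implementation reproduces (\ref{eq:z})--(\ref{eq:psi}) exactly.

\begin{algorithm}[t]
\caption{MR-BCD for Sep-CCSP}
\label{alg}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} $z^{(0)}$, $\Gamma\ge\|A\|$, $T\ge2^{10}$, and the parameters (\ref{eq:param}).
\STATE {\bfseries Initialize:} $q=\lfloor\log_2T\rfloor-9$ and $o_1=z^{(0)}$.
\FOR{$k=1,\dots,q$}
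\STATE Run one stage from $z^{(k-1)}$ with center $o_k$ and $\mu_k=2^{k-q}\Gamma$. Call the result $z^{(k)}$.
\STATE Set $o_{k+1}=(o_k+z^{(k)})/2$.
\ENDFOR
\STATE {\bfseries Output:} $\hat z=\prox_{\phi/\Gamma}(o_q-Mz^{(q)}/\Gamma)$ and $\xi=\Gamma(o_q-\hat z)+M(\hat z-z^{(q)})$.
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} chains the stages. We make three comments on it.

\emph{1.} All selected blocks can be processed at the same time, and an iteration needs two rounds of products. A larger $\Gamma$ spreads the work over more iterations.

\emph{2.} No distance to a solution has to be known. Any upper bound on $\|A\|$ may be used, for instance the geometric mean of the largest row sum and the largest column sum of $a$.

\emph{3.} Several ingredients are known. Step (\ref{eq:z}) is optimistic dual averaging \cite{nesterov,rs}, and lazy evaluation of dual averaging is used in \cite{clvr}. The estimator $G^t$ is of SAGA type \cite{saga,bb}. The term $B^t$ is a form of negative momentum \cite{katyusha,am}, close to the memory correction of \cite{nguyen}, where the components also share a budget. The outer loop and its analysis follow recursive regularization \cite{az,chenluo,jlz,zhou}. Our contributions are the rates (\ref{eq:kappa}), their combination with deferred products, and the lower bound showing that this combination is optimal.

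\subsection*{Convergence Analysis}
We measure accuracy by the restricted duality gap
\[
\Gap_R(x',y')=\sup\big\{L(x',y)-L(x,y'):\ z=(x,y)\in\dom\phi,\ \|z-z^{(0)}\|\le R\big\},
\]
taken to be $+\infty$ outside $\dom\phi$. If the ball contains the saddle point, $\Gap_R$ dominates the measure in (\ref{eq:old}). If the ball contains $\dom\phi$, it is the full duality gap.

\begin{theorem}\label{th:upper}
Let $\|A\|\le\Gamma\le\Lambda$, and let $z^*$ be a saddle point with $\|z^{(0)}-z^*\|\le R$. Algorithm~\ref{alg} makes at most $T$ iterations and $O(\log T)$ full updates. It returns $\xi\in\F(\hat z)$ with
\[
\big(\E\|\xi\|^2\big)^{1/2}\le2^{13}\,\frac{\Gamma R}{T},\qquad
\big(\E\|\hat z-z^*\|^2\big)^{1/2}\le\frac43R,\qquad
\E\,\Gap_R(\hat z)\le2^{15}\,\frac{\Gamma R^2}{T}.
\]
In expectation, an iteration selects at most $S/\Gamma$ primal blocks and has work at most $2\Lambda/\Gamma$.

In particular, let $K\ge1$ and $\Gamma=\max\{\|A\|,S/K\}$, so that at most $K$ primal blocks are selected on average. For $0<\varepsilon\le\Gamma R^2$, we obtain $\E\,\Gap_R(\hat z)\le\varepsilon$ with
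\[
O\Big(\Big(\|A\|+\frac SK\Big)\frac{R^2}\varepsilon\Big)\text{ iterations}
\quad\text{and}\quad
O\Big(\frac{\Lambda R^2}{\varepsilon}+N\log 2N\Big)\text{ expected work}.
\]
\end{theorem}

For the converse, a method starts at $z^{(0)}=0$. It may query block products, and it may query the proximal maps of $f_j$ and $g^*$ in any positive diagonal metric at no cost. Following \cite{cdhs}, we call it \emph{zero-respecting} if every query point, and the output, vanishes on all coordinates on which all earlier answers vanished. The method may be adaptive and randomized. This class contains the linear-span methods, including Algorithm~\ref{alg}. A \emph{round} is a batch of products whose arguments are fixed before any of them is answered.

\begin{theorem}\label{th:lower}
Fix any table $a$, any costs $c$, numbers $R,W>0$ and an integer $T\ge1$. For each statement below there is a problem (\ref{eq:problem}) with $\|A_{ij}\|\le a_{ij}$ and a saddle point of norm at most $R$ on which the statement holds.
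\begin{enumerate}
\item[(a)] Every zero-respecting method with expected work at most $W$ has
\[\E\,\Gap_R\ge\frac{\Lambda R^2}{128\,(W+N)}.\]
\item[(b)] Every zero-respecting method with at most $T$ rounds has
\[\Gap_R\ge\frac{\|a\|R^2}{4\,(T+2)}.\]
\end{enumerate}
\end{theorem}

Both proofs are in the appendices.

\emph{Remark.} Take $\Gamma=\|a\|$ and let $\varepsilon$ be small enough that the additive terms are dominated. Then one run of Algorithm~\ref{alg} attains both the optimal work $\Theta(\Lambda R^2/\varepsilon)$ and the optimal number of rounds $\Theta(\|a\|R^2/\varepsilon)$. As usual in oracle lower bounds, the block dimensions in Theorem~\ref{th:lower} grow with the budget. Part (a) also uses a nonseparable $g^*$, as (\ref{eq:problem}) permits. We have not optimized the numerical constants.

\section{Applications}
\label{sec:app}
We now specialize Theorem~\ref{th:upper} and compare it with earlier guarantees. All comparisons are between proved bounds; we report no experiments.

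\subsection{Linearly Constrained Problems}
In Example 1 the dual part of $\xi$ is $b-A\hat x$, so $\|A\hat x-b\|\le\|\xi\|$. The saddle point inequality and (\ref{eq:gapres}) at $z=(x^*,0)$ give
\[
-\|y^*\|\,\|\xi\|\le f(\hat x)-f(x^*)\le\|\xi\|\,(\|\hat z-z^*\|+\|y^*\|).
\]
Starting from zero, the expected infeasibility is thus $O(\Gamma R/T)$ and the expected absolute objective error is $O(\Gamma R^2/T)$.

To see the effect of $K$, consider the sharing constraint $\sum_jx_j=b$ with $I=1$. Here $\|A\|=\sqrt J$ and $S=J$, so $\Gamma=\max\{\sqrt J,J/K\}$. SPDHG with uniform subsets of size $K$ requires step sizes with $\tau\sigma<1/J$. The two squared distances in its bound have weights $J/(K\tau)$ and $1/\sigma$ \cite{spdhg}, and the larger weight is at least $J/\sqrt K$. At $K=\sqrt J$, Theorem~\ref{th:upper} replaces $J^{3/4}$ by $J^{1/2}$. A linear speedup of this kind is known for finite-sum minimization \cite{katyusha}.

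\subsection{Lasso and Other Fully Separable Problems}
For the Lasso, support vector machines and linear programs, both $f$ and $g^*$ are sums of simple scalar functions. We can then use scalar blocks, with $a_e=|A_e|$, $c_e=1$ and $N=\nnz(A)$, and count all arithmetic. Let $\Lambda'$ be defined by (\ref{eq:kappa})--(\ref{eq:Lambda}) with the smaller caps $\bar s_{(i,j)}=\min\{s_i,s_j\}$.

\begin{corollary}\label{cor}
Suppose that $f$ and $g^*$ are separable over coordinates, and that scalar proximal maps, elementary real operations and uniform random numbers have unit cost. If a saddle point lies within distance $R$ of $z^{(0)}$ and $0<\varepsilon\le\|A\|_FR^2$, then a point with $\E\,\Gap_R\le\varepsilon$ can be computed in expected time $O(\Lambda'R^2/\varepsilon+N\log2N)$. Moreover,
\[
\Lambda'\le\min\Big\{2\sum_{A_{ij}\ne0}\min\{\|A_{i:}\|_2,\|A_{:j}\|_2\},\ \ \sum_i\|A_{i:}\|_{2/3}+\sum_j\|A_{:j}\|_{2/3}\Big\}.
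\]
\end{corollary}

\begin{table}[ht]
\centering\small
\caption{Coefficient of $R^2/\varepsilon$ in the running time, without logarithmic factors. The last column gives its order for an $n\times n$ matrix with $|A_{ij}|=(1+|i-j|)^{-2}$.}
\label{tab}
\medskip
\begin{tabular}{l|l|c}
\hline
Method & Coefficient & Example\\ \hline
Chambolle--Pock \cite{cp} & $N\|A\|$ & $n^2$\\
Variance reduction \cite{cjst19,am} & $\sqrt{N(m+n)}\,\|A\|_F$ & $n^2$\\
PURE-CD, expected gap \cite{acw} & $mn\max_j\|A_{:j}\|_2$ & $n^2$\\
PURE-CD, linear constraints \cite{acw} & $m\sum_j\|A_{:j}\|_2$ & $n^2$\\
Sparse methods, $\sup\E$ gap \cite{clvr,acw} & $N\max_j\|A_{:j}\|_2$ & $n^2$\\
Entry sampling, on balls \cite{cjst20} & $\sqrt N\big(\sum_i\|A_{i:}\|_1^2+\sum_j\|A_{:j}\|_1^2\big)^{1/2}$ & $n^{3/2}$\\ \hline
MR-BCD & $\Lambda'$ & $n$\\ \hline
\end{tabular}
\end{table}

In Table~\ref{tab}, the one-sided methods are oriented so that they sample columns. For every matrix, each earlier coefficient is at least $\Lambda'/2$. Indeed, the first five are at least $\sum_j\nnz(A_{:j})\|A_{:j}\|_2$, by Cauchy--Schwarz in the case of the second. For the sixth, use $\|v\|_{2/3}\le\sqrt{\nnz(v)}\,\|v\|_1$ and Cauchy--Schwarz. That bound is stated for Euclidean balls, so there we compare only the dependence on $A$. In the example, accuracy $\varepsilon=R^2/n$ takes time $O(n^2\log n)$, which is nearly linear in the input size. The earlier bounds in the table give $n^{5/2}$ or $n^3$.

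\section{Conclusion and Future Work}
For every table of block norms and costs, we have determined the work and the number of rounds that zero-respecting methods need on Sep-CCSP problems, up to absolute constants and an additive $N\log 2N$ in the work. One method attains both. We leave open whether the additive logarithm can be removed, whether Theorem~\ref{th:lower} extends to all randomized algorithms, and what the exact complexity is when $g^*$ is also separable.

\section*{Appendix A: Proofs of Theorem 1 and Corollary 1}

\begin{lemma}\label{lem:rates}
For any caps $\bar s_e\ge a_e$, equation (\ref{eq:kappa}) has a unique positive solution. Moreover,
\[
\sum_ea_e\le\sum_ec_e\rho_e\le\Lambda,\qquad\text{and}\qquad\sum_v\beta_{uv}\le\frac1{16}\quad\text{for every line }u.
\]
\end{lemma}
\begin{proof}
Let $F_u(\kappa)=\sum_{e\in E_u}c_e\min\{\bar s_e,(\kappa a_e^2/c_e)^{1/3}\}$. The ratio $F_u(\kappa)/\kappa$ is continuous and decreases strictly from $\infty$ to $0$, so $\kappa_u$ exists and is unique. At $\kappa=c_ea_e$ the term of $e$ alone equals $\kappa$. Hence $\kappa_u\ge c_ea_e$ and $\rho_e^u\ge a_e$, which gives the first inequality. The second follows from $\rho_e\le\rho_e^u+\rho_e^v$.

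If $e\in E_u$ is not capped, then $\rho_e\ge\rho^u_e=(\kappa_ua_e^2/c_e)^{1/3}$, and so $a_e^2/\rho_e^2\le c_e\rho_e^u/\kappa_u$. These entries contribute at most $1$ to $\sum_va_e^2/r_{uv}^2$. The capped entries contribute at most $\sum_{e\in E_u}a_e^2/s_u^2=1$.
\end{proof}

\begin{lemma}\label{lem:stage}
Let $w$ be the unique zero of $\partial\phi_\mu+M$. The output $\bar z$ of a stage satisfies $\E\|\bar z-w\|^2\le\frac1{16}\|z^0-w\|^2$.
\end{lemma}
\begin{proof}
The iterates take finitely many values, so all expectations below exist. Put
\[
\bar z^t=\argmin\psi_t,\qquad \Delta^t=\delta(G^t-G^{t-1})+B^t,\qquad V_t=\sum_{uv}\beta_{uv}\|d^t_{uv}\|^2 .
\]
Then $\bar z^0=z^0$ and $\bar z=\bar z^{T'}$. Sums over $t$ run from $1$ to $T'$.

\emph{A pathwise inequality.} The function minimized in (\ref{eq:z}) is $\psi_t-\ip{\Delta^t}{\cdot}$. It is $1$-strongly convex, as is $\psi_{t-1}$. Using these two facts in turn, together with Young's inequality, we get
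\begin{align*}
\psi_t(\bar z^t)&\ge\psi_t(z^t)+\tfrac12\|\bar z^t-z^t\|^2+\ip{\Delta^t}{\bar z^t-z^t}\\
&\ge\psi_{t-1}(\bar z^{t-1})+\delta\phi_\mu(z^t)+\ip{\delta G^t+B^t}{z^t}
+\tfrac12\|z^t-\bar z^{t-1}\|^2+\tfrac14\|\bar z^t-z^t\|^2-\|\Delta^t\|^2 .
\end{align*}
We sum over $t$ and use
\[
\|z^t-z^{t-1}\|^2\le2\|z^t-\bar z^{t-1}\|^2+2\|\bar z^{t-1}-z^{t-1}\|^2 .
\]
The function $\psi_{T'}$ is strongly convex with modulus $1+T'\delta\mu=17$, so $\psi_{T'}(w)\ge\psi_{T'}(\bar z)+\frac{17}2\|\bar z-w\|^2$. Therefore
\begin{align}
\frac{17}2\|\bar z-w\|^2\le{}&\frac12\|z^0-w\|^2-\delta\sum_t\big[\phi_\mu(z^t)-\phi_\mu(w)+\ip{G^t}{z^t-w}\big]\nonumber\\
&-\sum_t\ip{B^t}{z^t-w}+\sum_t\|\Delta^t\|^2-\frac18\sum_t\|z^t-z^{t-1}\|^2. \label{eq:path}
\end{align}

\emph{The bracket.} Let $\E_t$ denote expectation given the draws before iteration $t$. These draws determine $z^t$, and $\E_tG^t=Mz^t$. Since $M$ is skew-symmetric, the bracket has conditional mean $\phi_\mu(z^t)-\phi_\mu(w)+\ip{Mw}{z^t-w}$. This is nonnegative because $-Mw\in\partial\phi_\mu(w)$.

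\emph{The memory term.} Whether or not the arc $uv$ is refreshed,
\[
2\ip{d^t_{uv}}{z^t_u-w_u}=\|\zeta^t_{uv}-w_u\|^2-\|\zeta^{t-1}_{uv}-w_u\|^2+\|d^t_{uv}\|^2 .
\]
Multiplying by $\beta_{uv}/2$, summing, and using Lemma~\ref{lem:rates} gives
\begin{equation}
\sum_t\ip{B^t}{z^t-w}\ge\frac12\sum_tV_t-\frac1{32}\|z^0-w\|^2. \label{eq:memory}
\end{equation}
The same lemma and Cauchy--Schwarz give $\|B^t\|^2\le V_t/16$.

\emph{The noise.} Let $\eta^t=G^t-Mz^t$, so that $\eta^0=0$. For $t\ge1$,
\[
\eta^t_v=\sum_u\Big(\frac{\mathbf 1\{U^t_u\le p_{uv}\}}{p_{uv}}-1\Big)M_{vu}(z^t_u-\zeta^{t-1}_{uv}).
\]
For fixed $v$ the summands come from different lines $u$, so they are conditionally independent. They are centered, and those with $p_{uv}=1$ vanish. For the others, $\delta/p_{uv}=1/(32r_{uv})$. Writing $e$ for the entry of the arc $uv$, we obtain
\[
\delta^2\E_t\|\eta^t\|^2\le\sum_{uv:\,p_{uv}<1}\frac{\delta^2a_e^2}{p_{uv}}\|z^t_u-\zeta^{t-1}_{uv}\|^2
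=\sum_{uv:\,p_{uv}<1}\frac{\delta^2a_e^2}{p_{uv}^2}\E_t\|d^t_{uv}\|^2\le\frac1{32}\E_tV_t .
\]
Now $\Delta^t=\delta M(z^t-z^{t-1})+\delta\eta^t-\delta\eta^{t-1}+B^t$ and $\delta\|M\|\le1/32$. The squared norm of a sum of four vectors is at most four times the sum of their squared norms, so
\begin{equation}
\E\sum_t\|\Delta^t\|^2\le\frac1{256}\E\sum_t\|z^t-z^{t-1}\|^2+\Big(\frac8{32}+\frac4{16}\Big)\E\sum_tV_t . \label{eq:noise}
\end{equation}
Take expectations in (\ref{eq:path}) and insert (\ref{eq:memory}) and (\ref{eq:noise}). The terms in $V_t$ cancel, and we are left with $\frac{17}2\E\|\bar z-w\|^2\le\frac{17}{32}\|z^0-w\|^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
Stage $k$ has $2^{9+q-k}$ iterations. Their total is less than $2^{9+q}\le T$. Also $\mu_1=2^{1-q}\Gamma\le2^{11}\Gamma/T$ and $\mu_q=\Gamma$. Write $\|X\|_{L^2}=(\E\|X\|^2)^{1/2}$.

\emph{The stages.} Let $\F_0=\F$ and $w_0=z^*$. For $k\ge1$ let $w_k$ be the zero of $\F_k=\F+\mu_k(\cdot-o_k)$. The update of the centers gives
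\[
\F_{k+1}=\F_k+\nu_k(\cdot-z^{(k)}),\qquad\nu_0=\mu_1,\qquad\nu_k=2^{k-1}\mu_1\quad(k\ge1).
\]
Monotonicity of $\F_k$ yields $\ip{z^{(k)}-w_{k+1}}{w_{k+1}-w_k}\ge0$. Hence $\|z^{(k)}-w_{k+1}\|$ and $\|w_{k+1}-w_k\|$ are both at most $\epsilon_k=\|z^{(k)}-w_k\|$. Applying Lemma~\ref{lem:stage} conditionally on the earlier stages gives $\|\epsilon_k\|_{L^2}\le4^{-k}R$.

For $k<q$ we have $\|z^{(k)}-w_q\|\le\sum_{l=k}^{q-1}\epsilon_l$. Thus the vector
\[
\xi^\circ=\Gamma(o_q-w_q)=\sum_{k=0}^{q-1}\nu_k(z^{(k)}-w_q)
\]
satisfies $\|\xi^\circ\|_{L^2}\le\frac43R\sum_k\nu_k4^{-k}\le2\mu_1R$.

\emph{The output.} Optimality in the last proximal step says that $\xi\in\F(\hat z)$. We have $w_q=\prox_{\phi/\Gamma}(o_q-Mw_q/\Gamma)$ and $\|M\|\le\Gamma$, so nonexpansiveness gives $\|\hat z-w_q\|\le\epsilon_q$. It follows that $\|\xi-\xi^\circ\|\le3\Gamma\epsilon_q$ and $\|\hat z-z^*\|\le\sum_{k=0}^q\epsilon_k$. Since $4^{-q}\Gamma\le\mu_1/4$,
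\[
\|\xi\|_{L^2}\le3\mu_1R,\qquad\|\hat z-z^*\|_{L^2}\le\tfrac43R .
\]
For every $z\in\dom\phi$, convexity gives
\begin{equation}
L(\hat x,y)-L(x,\hat y)=\phi(\hat z)-\phi(z)+\ip{M\hat z}{\hat z-z}\le\ip{\xi}{\hat z-z}. \label{eq:gapres}
\end{equation}
So $\Gap_R(\hat z)\le\|\xi\|(\|\hat z-z^*\|+2R)$, and Cauchy--Schwarz gives $\E\,\Gap_R(\hat z)\le10\mu_1R^2$. This proves the three estimates.

\emph{The work.} Every arc leaving a column $j$ has rate at most $s_j$. Thus $j$ is selected with probability at most $s_j/\Gamma$, and these bounds sum to $S/\Gamma$.

If $e$ is not capped, each of its two arcs causes a product with probability at most $\rho_e/\Gamma$. If $e=(i,j)$ is capped, each of its arcs causes a product only when $j$ is selected, which has probability at most $s_j/\Gamma=\rho_e/\Gamma$. By Lemma~\ref{lem:rates}, an iteration has expected work at most $2\Lambda/\Gamma$.

Starting a stage, finishing it, and forming the output each take $O(1)$ full updates. The expected work is therefore $2\Lambda T/\Gamma+O(N\log T)$. Finally, $N\log T\le N\log N+T$ and $T\le\Lambda T/\Gamma$. Taking $T=\lceil2^{15}\Gamma R^2/\varepsilon\rceil$ gives the last assertion, and the same work bound holds for every admissible $\Gamma$.
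\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Lemmas~\ref{lem:rates} and~\ref{lem:stage}, and hence the error estimates, hold for the new caps. The bound on $\Lambda'$ follows from (\ref{eq:simple}). Take $\Gamma=\|A\|_F\le\Lambda'$.

All rates now satisfy $r_{uv}\le s_u$, so each line $u$ is selected with probability at most $s_u/\Gamma$. By separability we evaluate only selected lines, on both sides. Assign each capped entry to the one of its two lines with smaller $s_u$, breaking ties arbitrarily, and defer the arc that points to this owner. All other arcs are eager.

The deferred arcs leaving a line have equal probabilities and use the same random number. They therefore share the three terms of (\ref{eq:lazy}), which we store once, along with the sum of their weights $\beta_{uv}$. Each line also stores its running sum of $B^t_u$ and the images of the three terms, summed over its incoming eager arcs. A time stamp indicates whether a third term is current.

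In an iteration we first evaluate the selected lines and then refresh their arcs. With the eager arcs sorted by probability, a selected line costs $O(1)$, plus $O(1)$ for each entry it owns and each eager arc it refreshes. The selection times of a line are generated by geometric waiting times and stored in an array indexed by iteration. Given selection, $U_u^t$ is uniform on $[0,\max_vp_{uv}]$. The expected time per iteration is thus
\[
O\Big(1+\frac{\sum_us_u+\sum_e\rho_e}{\Gamma}\Big)=O(\Lambda'/\Gamma),
\]
where we used $\sum_us_u\le2\sum_ea_e$ and Lemma~\ref{lem:rates}. A full update takes time $O(N)$, and the total is bounded as in Theorem~\ref{th:upper}.

It remains to compute the rates. We may replace $\kappa_u$ by any $\tilde\kappa_u\in[\kappa_u,2\kappa_u]$. Indeed $F_u(\tilde\kappa_u)\le\tilde\kappa_u$, so the inequalities of Lemma~\ref{lem:rates} persist with $2\Lambda'$ in place of $\Lambda'$. The number $\kappa_u$ lies between $\max_{E_u}a_e$ and $|E_u|^{3/2}\max_{E_u}a_e$. Doubling therefore finds all $\tilde\kappa_u$ in time $O(N\log2N)$, which also covers the sorting.
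\end{proof}

\section*{Appendix B: Proof of Theorem 2}
For part (a) we replace the usual chain of coordinates \cite{ouyang} by a tree of words. A method can follow a branch only if the branch is a subsequence of its sequence of products. The next lemma shows that a short sequence misses most branches. It is related in spirit to the square-root rule for broadcast schedules \cite{ammar}.

\begin{lemma}\label{lem:word}
Let $\pi$ be a positive probability vector on a finite alphabet, and fix a finite sequence in which the letter $e$ occurs $n_e$ times. For $D\ge1$, a word of $D-1$ independent letters with law $\pi$ is a subsequence of it with probability at most
\[
\frac2D\Big(\sum_e\frac{\pi_e}{n_e+1}\Big)^{-1}.
\]
\end{lemma}
\begin{proof}
Let the sequence be $e_1,\dots,e_l$, and match an infinite random word against it greedily. Let $w^t_e$ be the probability that the first unmatched letter after step $t$ is $e$, so $w^0=\pi$. Step $t$ produces a match with probability $b_t=w^{t-1}_{e_t}$, and the next letter is then a fresh sample from $\pi$. Thus $w^t$ arises from $w^{t-1}$ by setting coordinate $e_t$ to zero and adding $b_t\pi$.

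For $\Phi_t=\sum_e(w_e^t)^2/\pi_e$ this gives $\Phi_0=1$ and
\[
\Phi_t=\Phi_{t-1}-b_t^2/\pi_{e_t}+2b_t(1-b_t)+b_t^2 .
\]
Let $H=\sum_tb_t$ be the expected number of matches. Summing, we get
\[
\Phi_l+\sum_tb_t^2/\pi_{e_t}\le1+2H .
\]
For each letter $e$ the recursion also gives $w^l_e+\sum_{t:e_t=e}b_t=\pi_e(1+H)$, a sum of $n_e+1$ terms. By Cauchy--Schwarz,
\[
(1+H)^2\sum_e\frac{\pi_e}{n_e+1}\le\Phi_l+\sum_t\frac{b_t^2}{\pi_{e_t}}\le2(1+H).
\]
The first $D-1$ letters form a subsequence exactly when there are at least $D-1$ matches. By Markov's inequality this has probability at most $(1+H)/D$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}(a)]
Put $\vartheta=16(W+N)/\Lambda$. We build one subproblem for each line $u$, on coordinates of its own, and add the subproblems. For a fixed $u$, abbreviate $\kappa=\kappa_u$ and $\varrho_e=\rho^u_e$, and set
\[
Z=\sum_{e\in E_u}c_e\varrho_e^2,\qquad\pi_e=\frac{c_e\varrho_e^2}{Z},\qquad D=\Big\lfloor\frac{\vartheta Z}\kappa\Big\rfloor .
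\]
From (\ref{eq:kappa}) we have, for $e=(i,j)\in E_u$,
\begin{equation}
\varrho_e\le s_j,\qquad\frac{c_e\varrho_e^3}{\kappa}\le a_e^2,\qquad\text{and also}\qquad
\sum_{e\in E_u}\frac{\pi_e}{\varrho_e}=\frac\kappa Z,\qquad\sum_{e\in E_u}\sqrt{\pi_ec_e}=\frac{\kappa}{\sqrt Z}. \label{eq:facts}
\end{equation}
If $D=0$, the subproblem is empty.

\emph{Variables.} Consider a word $\omega$ over $E_u$ with $1\le|\omega|\le D$. Let $e=(i,j)$ be its last letter, $v$ the line through $e$ other than $u$, and $\omega^-$ the word without its last letter. Let $P_\omega$ be $\kappa$ times the product of the probabilities of its letters.

The word has two scalar variables, $\alpha_\omega$ and $\theta_\omega$. If $u$ is a column, $\alpha_\omega$ is primal and $\theta_\omega$ is dual. If $u$ is a row, the roles are reversed. They are represented by the following new coordinates:
\begin{enumerate}
\item[(1)] one in block $u$, equal to $\sqrt{P_\omega\kappa/Z}\,\alpha_\omega$;
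\item[(2)] one in block $v$, equal to $\sqrt{P_\omega/\varrho_e}\,\theta_\omega$;
\item[(3)] one in the primal block $j$, equal to $\sqrt{P_\omega/\varrho_e}$ times the primal variable;
\item[(4)] one in each dual block $k$ with $a_{kj}>0$, equal to $(a_{kj}/s_j)\sqrt{P_\omega/\varrho_e}$ times the dual variable.
\end{enumerate}
A block that receives no coordinate from any subproblem gets one dummy coordinate, fixed at zero. Let $f$ and $g^*$ be the indicator functions of the subspaces parametrized in this way, plus linear terms given below. Both coordinates of the primal variable of $\omega$ lie in block $j$, so $f$ is separable over the primal blocks.

\emph{Coupling.} Join coordinate (3) of $\omega$ to its coordinate (4) in block $k$ by the matrix element $\varrho_ea_{kj}/s_j$. Together these elements contribute $P_\omega\theta_\omega\alpha_\omega$ to $L$.

If $|\omega|\ge2$, join coordinate (2) of $\omega$ to coordinate (1) of $\omega^-$ by the element $-\sqrt{c_e\varrho_e^3/\kappa}$, which lies in the block $A_e$. Since $P_\omega=\pi_eP_{\omega^-}$, it contributes $-P_\omega\theta_\omega\alpha_{\omega^-}$. If $|\omega|=1$, add the linear term $-P_\omega\theta_\omega$ to $L$ through $f$ or $g^*$.

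Each block $A_{ij}$ has at most one nonzero element in each of its rows and columns. Indeed, coordinates (2) and (4) have at most one neighbor, while the neighbors of a coordinate (1) or (3) lie in distinct blocks. By (\ref{eq:facts}), every element of $A_{ij}$ has modulus at most $a_{ij}$. Hence $\|A_{ij}\|\le a_{ij}$.

On its domain, $L$ is the sum over $u$ of
\[
L_u(\alpha,\theta)=\sum_\omega P_\omega\theta_\omega(\alpha_\omega-\alpha_{\omega^-}),\qquad\alpha_\emptyset=1 .
\]
Since $L_u(\mathbf 1,\cdot)=L_u(\cdot,0)=0$, the point $\alpha=\mathbf 1$, $\theta=0$ is a saddle point. Suppose all variables lie in $[-1,1]$. A word then contributes at most $P_\omega(\kappa/Z+3/\varrho_e)$ to $\|z\|^2$. By (\ref{eq:facts}), the words of one length contribute at most $4\kappa^2/Z$, and the subproblem contributes at most $4\vartheta\kappa$. All such points therefore satisfy
\[
\|z\|^2\le R_0^2:=4\vartheta\Lambda=64(W+N).
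\]

\emph{Progress of a method.} Call a word \emph{reached} if it has length one, or if one of its coordinates has been nonzero in an answer. A proximal map in a diagonal metric acts separately on each word. It maps zero to zero on words of length at least two, so it reaches no new word. A product connects different words only through the element between a word $\omega$ and $\omega^-$, and this element lies in the block named by the last letter of $\omega$.

By induction, every nonempty prefix of a reached word is reached, and a new word $\omega$ can be reached only by a product with the block of its last letter, made after $\omega^-$ was reached. So a reached word, with its first letter removed, is a subsequence of the sequence of entries used in products.

Fix one run of the method. Let $n_e$ count its products with $A_e$ or $A_e^T$, and put $C_u=\sum_{e\in E_u}c_e(n_e+1)$. Draw a word $\Omega$ of $D$ independent letters with law $\pi$, and let $\chi_u$ be the probability that it is reached in this run. Set $\chi_u=1$ if $D=0$. We claim that
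\begin{equation}
\kappa_u\chi_u\le4C_u/\vartheta. \label{eq:chi}
\end{equation}
Cauchy--Schwarz and (\ref{eq:facts}) give
\[
\frac{\kappa^2}Z\le C_u\sum_{e\in E_u}\frac{\pi_e}{n_e+1}\le C_u .
\]
If $D=0$, then $Z/\kappa<1/\vartheta$, and so $\kappa\le C_u/\vartheta$. If $D\ge1$, then $D\ge\vartheta Z/(2\kappa)$, and Lemma~\ref{lem:word} gives $\chi_u\le2ZC_u/(D\kappa^2)\le4C_u/(\vartheta\kappa)$. This proves (\ref{eq:chi}).

\emph{The gap.} We may assume that the output lies in $\dom\phi$, with variables $(\alpha',\theta')$. Choose the comparison point
\[
\alpha=\mathbf 1,\qquad\theta_\omega=\pm\Pr[\Omega\text{ is not reached}\mid\Omega\text{ begins with }\omega],
\]
with the minus sign if $u$ is a column and the plus sign if $u$ is a row. Its norm is at most $R_0$. In both cases, a nonempty subproblem contributes to $L(x',y)-L(x,y')$ the amount
\[
-\sum_\omega P_\omega|\theta_\omega|(\alpha'_\omega-\alpha'_{\omega^-})
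=\kappa\,\E_\Omega\big[\mathbf 1\{\Omega\text{ is not reached}\}(1-\alpha'_\Omega)\big]=\kappa(1-\chi_u).
\]
The first equality telescopes along the prefixes of $\Omega$. The second holds because the output vanishes on words that are not reached.

Each entry lies on two lines, so (\ref{eq:chi}) gives, for every run,
\[
\Gap_{R_0}\ge\sum_u\kappa_u(1-\chi_u)\ge\Lambda-\frac8\vartheta\Big(\sum_ec_en_e+N\Big).
\]
Taking expectations yields $\E\,\Gap_{R_0}\ge\Lambda/2=\Lambda R_0^2/(128(W+N))$. Finally, multiply the linear terms by $R/R_0$. This scales the saddle point and the comparison points by $R/R_0$, and the bound by $(R/R_0)^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}(b)]
Here a standard chain suffices. Let $D=T+2$. Let $Q\in\R^{D\times D}$ have $1/2$ on the diagonal, $-1/2$ just below it, and zeros elsewhere. With $\mathbf e_d$ the standard basis vectors, we have $\|Q\|\le1$, $Q\mathbf 1=\mathbf e_1/2$ and $Q^T\mathbf 1=\mathbf e_D/2$. Choose unit vectors $\mathbf u,\mathbf v$ with $a\mathbf v=\|a\|\mathbf u$, and set
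\[
A_{ij}=a_{ij}Q,\qquad f=0,\qquad g^*(y)=\ip by,\qquad b=\tfrac12\|a\|\,\mathbf u\otimes\mathbf e_1 .
\]
The point $x^*=\mathbf v\otimes\mathbf 1$ satisfies $Ax^*=b$, so $(x^*,0)$ is a saddle point.

Proximal maps can create new nonzeros only in the first coordinate of a block. Each round raises the largest nonzero index by at most one. Hence every block of the output $(x',y')$ has last coordinate zero. For $y=-\mathbf u\otimes\mathbf 1$ we get
\[
L(x',y)-L(x^*,y')=\ip{y}{Ax'-b}=\|a\|/2,\qquad\|(x^*,y)\|^2=2D .
\]
Multiplying $b$ by $R/\sqrt{2D}$ completes the proof.
\end{proof}

\end{document}
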